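# Differentially Private Release of All Minimizers under the KL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of the entire set of empirical risk minimizers, in Hausdorff distance, when the empirical loss is weakly convex and satisfies the $(\gamma,\kappa)$-Kurdyka-Łojasiewicz (KL) condition. Existing private algorithms for this class return one point near the set. For Lipschitz losses in any fixed dimension $d\ge2$, we show that the optimal error under $\rho$ zero-concentrated differential privacy (zCDP) is $\tilde\Theta\big((n\sqrt\rho)^{-1/(\nu+s/2)}\big)$. Here $n$ is the dataset size, $\nu=1/(\kappa-1)$, and $s$ measures how rough a set of minimizers can be. We prove that $s=d$ when $1<\kappa<2$ and $s=\frac{(d-1)\kappa}{2(\kappa-1)}$ when $\kappa>2$. In the Polyak-Łojasiewicz case $\kappa=2$, the exponent depends on the condition number $K$, through $s=d-\Theta(K^{-(d-1)/2})$. When every individual loss is smooth and $\kappa\le2$, the term $s/2$ improves to $(s/2-1)_+$, so in the plane the whole set can be released at nearly the rate of one minimizer. Under approximate differential privacy, the term $s/2$ becomes $\min\{1,\nu\}s/2$, so the two privacy notions have different polynomial rates exactly when $\kappa>2$.

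## 1 Introduction

Many non-convex objectives are tractable because their gradient is large wherever their value is far from optimal. This is expressed by the $(\gamma,\kappa)$-KL condition,
$$F(w)-\min F\le\gamma^\kappa\|\nabla F(w)\|^\kappa. \tag{1}$$
The case $\kappa=2$ is the Polyak-Łojasiewicz (PL) condition. Unlike strong convexity, (1) allows a continuum $\mathcal W^*$ of minimizers. These fit the data equally well but can differ in sparsity, fairness or simplicity, which is a reason to examine all of them [SRP22].

When the data are sensitive, any such examination should be differentially private (DP). Menart, Ullah, Arora, Bassily and Guzmán [MUABG23] showed that (1) permits excess empirical risk $\tilde O((\sqrt d/(n\sqrt\rho))^\kappa)$ under $\rho$-zCDP. They assume smoothness for $\kappa\le2$ and weak convexity for $\kappa\ge2$. In fixed dimension their output lies within $\tilde O((n\sqrt\rho)^{1-\kappa})$ of $\mathcal W^*$. The guarantee says nothing about where the other minimizers are.

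We ask whether $\mathcal W^*$ itself can be published. In general it cannot, since one record can tilt a flat valley and collapse it to a point. Among datasets satisfying (1), however, $\mathcal W^*$ is stable in the Hausdorff distance $d_H$. This is also a useful notion of accuracy, because $d_H(A,B)$ is the largest value of $|\inf_A\phi-\inf_B\phi|$ over $1$-Lipschitz functions $\phi$. After one accurate release, any number of analysts can optimize their own secondary criteria over the minimizers at no further privacy cost. In this work we determine how accurate such a release can be.

### 1.1 Contributions

Fix $d\ge2$ and $\kappa>1$, and let $\nu=1/(\kappa-1)$. Scale the weak convexity parameter to one, so that $\gamma^2$ is the condition number when $\kappa=2$. Define
$$s=\begin{cases}d,&1<\kappa<2,\\ d-\Theta(\gamma^{1-d}),&\kappa=2,\\ \frac{(d-1)\kappa}{2(\kappa-1)},&\kappa>2.\end{cases} \tag{2}$$
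We prove upper and lower bounds of the following orders, up to logarithmic factors.

| Individual losses | Privacy | Hausdorff error | Theorems |
|---|---|---|---|
| Lipschitz | $\rho$-zCDP | $(n\sqrt\rho)^{-1/(\nu+s/2)}$ | 1, 2, 3 |
| Lipschitz and smooth, $\kappa\le2$ | $\rho$-zCDP | $(n\sqrt\rho)^{-1/(\nu+(s/2-1)_+)}$ | 4 |
| Lipschitz | $(\epsilon,\delta)$-DP, fixed $\epsilon$ | $n^{-1/(\nu+\min\{1,\nu\}s/2)}$ | 5 |

Setting $s=0$ recovers the rate for a single point. For convex empirical losses the first upper bound holds with $s=(d-1)/2$. Thus non-convexity, which does not affect the exponent for finding one minimizer, always affects the exponent for releasing all of them.

The values in (2) come from geometric results that do not involve privacy. For $\kappa<2$, a set of minimizers can carry an independent bit in a constant fraction of all grid cells, even when the objective is smooth. For $\kappa=2$, its boundary must fall short of full dimension, by an amount we determine up to a constant factor. For $\kappa>2$, every small empty ball lies inside a much larger empty ball. Together these results show that the family of minimizer sets has metric entropy $\tilde\Theta(r^{-s})$ at scale $r$ (Corollary 1).

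Our constants depend on $d$, and we do not optimize running time. The lower bounds assume that $\gamma$ exceeds a constant depending on $d$ and $\kappa$. For $\kappa\ne2$ the upper and lower exponents agree exactly. For $\kappa=2$ they agree up to the constant hidden in (2), which depends only on $d$. We do not settle the case of smooth losses under approximate DP.

### 1.2 Related Work

Private optimization was studied under the PL condition in [WYX17], under convex growth conditions in [ALD21], and under the KL condition in [MUABG23]. These algorithms return one point. Charles and Papailiopoulos [CP18] identify non-uniqueness as an obstacle to uniform stability under the PL condition. Non-private Hausdorff estimation of a set of minimizers was studied in [CHT07]. Private algorithms are known for approximating convex hulls in low dimension [GS21], and private histograms have been used to measure model multiplicity [HCC26]. We know of no earlier private guarantee for the set of minimizers of a KL objective.

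One could instead release the whole function $F$, as in [HRW13, AR17], and take a sublevel set. For Lipschitz losses, a multiscale Gaussian mechanism has uniform error $\tilde O((n\sqrt\rho)^{-2/d})$. This locates $\mathcal W^*$ with exponent $1/(\nu d/2+d/2)$, which is strictly worse than ours for every $d\ge3$.

The minimizers of a $C^2$ PL function form a manifold [RB24, BCR26]. Without any regularity, every closed set can occur [Gar23]. The weakly convex and Lipschitz-gradient classes used in private optimization lie between these extremes. Our upper bound for $\kappa=2$ shows that the complement of $\mathcal W^*$ satisfies a John condition. The sharp dimension bound for John boundaries is due to Koskela and Rohde [KR97]. We prove the version we need with a Marcinkiewicz-type integral, a device used for related purposes in [JM95]. Our probes for $\kappa>2$ adapt Dudley's approximation of convex bodies [Dud74].

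The privacy tools are standard: repeated exponential mechanisms [MT07, BLST10], dyadic aggregation [DNPR10], propose-test-release [DL09], packing under zCDP [BS16], and the score form of fingerprinting [BUV14, CWZ23].

## 2 Preliminaries

**Empirical Risk Minimization.** Let $B(w,t)$ be the closed Euclidean ball and $\mathcal B_t=B(0,t)$. For $S=(x_1,\dots,x_n)$, let $F(w;S)=\frac1n\sum_if(w;x_i)$. Every $f(\cdot;x)$ is $L_0$-Lipschitz on $\mathcal B_2$. Let $\mathcal W^*$ be the set of minimizers of $F(\cdot;S)$ on $\mathcal B_2$, and put
$$\Phi(w)=F(w;S)-\min_{\mathcal B_2} F(\cdot;S),\qquad D(w)=\operatorname{dist}(w,\mathcal W^*).$$

**Weak Convexity.** A function $G$ is $\lambda$-weakly convex if $G+\frac\lambda2\|\cdot\|^2$ is convex. We use the following standard facts about its Moreau envelope $E(y)=\min_w\{G(w)+\lambda\|w-y\|^2\}$. The minimizer $w$ is unique. The gradient $\nabla E(y)=2\lambda(y-w)$ is $2\lambda$-Lipschitz, and it belongs to $\partial G(w)$ if $w$ is interior to the domain.

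**KL Condition.** As in [MUABG23], we impose the condition on a ball. The radius and the weak convexity parameter are normalized by scaling, and we take $L_0,\gamma\ge1$.

**Definition 1.** A dataset $S$ is *regular* if $\mathcal W^*\subseteq\mathcal B_1$, the function $F(\cdot;S)$ is $1$-weakly convex on $\mathcal B_2$, and $\Phi(w)\le\gamma^\kappa\|\xi\|^\kappa$ for all $w$ interior to $\mathcal B_2$ and all $\xi\in\partial F(w;S)$.

An algorithm knows the loss and the parameters. It returns a subset of $\mathcal B_1$, with an empty output read as $\{0\}$. Its *error* is the supremum of $\mathbb E\,d_H(\mathcal A(S),\mathcal W^*)$ over losses and regular datasets. Privacy must hold on all datasets.

We write $\tau=\kappa/(\kappa-1)=1+\nu=\nu\kappa$. We assume $\rho\le1$ and that $\bar n=n\sqrt\rho$ is large. Unsubscripted constants $c,C$ depend only on $d$ and $\kappa$. Asymptotic notation may also hide $\gamma$ and $L_0$, and tildes hide logarithmic factors.

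**Lemma 1.** There is $c_0=c_0(\kappa,\gamma)>0$ such that, for regular $S$, $w\in\mathcal B_{3/2}$ and $\xi\in\partial F(w;S)$,
$$\Phi(w)\ge c_0D(w)^\tau,\qquad\|\xi\|\ge c_0D(w)^\nu.$$
If $w\in\mathcal B_1$, $r\le1/2$ and $D(w)\ge2r$, then $\Phi(w)-\min_{B(w,r)}\Phi\ge c_0r^\tau$.

**Differential Privacy.** Two datasets are neighbors if they differ in one record. An algorithm is $\rho$-zCDP if its outputs on neighbors have Rényi divergence of order $a$ at most $\rho a$ for all $a>1$. It is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors and all events $O$. We use four facts from [BS16]:

- zCDP parameters add under adaptive composition.
- $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- Under $\rho$-zCDP, the outputs on datasets differing in $k$ records have relative entropy at most $k^2\rho$.

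**Lemma 2.** Let $v(S)\in\mathbb R^N$ with $N\le\mathrm{poly}(n)$, and suppose each coordinate changes by at most $\Delta$ between neighbors. For every $M\ge1$ there is a $\rho$-zCDP algorithm that, whenever $v(S)$ has at most $M$ nonzero entries, returns $\hat v$ with
$$\|\hat v-v(S)\|_\infty=\tilde O(\Delta\sqrt{M/\rho})$$
with probability at least $1-n^{-\kappa-1}$. The same guarantee is achievable if instead the sequence $v_1,\dots,v_N$ changes value at most $M$ times.

Both lemmas are standard. Proofs are in Appendix A.

## 3 Optimal Algorithm for $1<\kappa\le2$

> **Algorithm 1: Private Carving**
>
> **Require:** Dataset $S$, privacy parameter $\rho$, scale $r$, ordered nonempty regions $U_1,\dots,U_N$, budget $M$.
>
> 1. Set $\alpha=c_0r^\nu$ and $q(w)=\frac1r\big(F(w;S)-\min_{B(w,r)}F(\cdot;S)\big)$.
> 2. Set $q_i=\min\{\alpha,\ \inf_{w\in U_i\cap\mathcal B_1}q(w)\}$ for each $i$.
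> 3. Release $(\hat q_i)$ by Lemma 2, allowing $M$ changes of value.
> 4. Return $\mathcal B_1\setminus\bigcup\{U_i:\hat q_i>\alpha/2\}$.

**Algorithm Overview.** The algorithm removes regions that contain no minimizer. The natural test compares the loss in a region with the global minimum. At distance $r$ from $\mathcal W^*$, this gives a signal of order $r^\tau$ against a sensitivity of order $1/n$. We instead measure the local rate of descent. By the KL condition the signal is then of order $r^{\tau-1}$, with the same sensitivity. Truncation at $\alpha$ makes the answers constant away from $\partial\mathcal W^*$, so only regions near this boundary count toward $M$.

**Theorem 1.** Let $s=d$ if $1<\kappa<2$, and $s=d-c\gamma^{1-d}$ if $\kappa=2$. With suitable inputs, Algorithm 1 is $\rho$-zCDP and has error $\tilde O(\bar n^{-1/(\nu+s/2)})$.

**Accuracy Proof for Algorithm 1.** On a regular dataset, Lemma 1 gives
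$$q_i=0\ \text{ if }U_i\cap\mathcal W^*\ne\emptyset,\qquad q_i=\alpha\ \text{ if }\operatorname{dist}(U_i,\mathcal W^*)\ge2r. \tag{3}$$
If $q_i\ne q_{i+1}$, then one of the two regions misses $\mathcal W^*$ and the other is within $2r$ of it. Hence
$$q_i\ne q_{i+1}\ \Longrightarrow\ \operatorname{dist}(U_i,\partial\mathcal W^*)\le\operatorname{diam}(U_i\cup U_{i+1})+2r. \tag{4}$$

**Lemma 3.** Suppose that for each small $r$ there is a data-independent list of $\mathrm{poly}(1/r)$ regions such that, for every regular dataset:

1. every $x\in\mathcal B_1$ with $D(x)\ge Cr$ lies in a region at distance at least $2r$ from $\mathcal W^*$;
2. the sequence $(q_i)$ changes value at most $M=\tilde O(r^{-s})$ times.

Then Algorithm 1 is $\rho$-zCDP and, for a suitable $r$, has error $\tilde O(\bar n^{-1/(\nu+s/2)})$.

*Proof.* If $\|w-v\|\le r$, replacing a record changes $F(w;S)-F(v;S)$ by at most $2L_0r/n$. So each $q_i$ has sensitivity $2L_0/n$, and Lemma 2 gives privacy.

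The noise is $\tilde O(r^{-s/2}/\bar n)$, which is below $\alpha/2$ for some $r=\tilde\Theta(\bar n^{-1/(\nu+s/2)})$. By (3), no minimizer is then removed, while every point with $D(x)\ge Cr$ is removed. The failure event adds $O(n^{-\kappa-1})=O(r)$ to the expected error. ∎

For $\kappa=2$ we also need to know that few regions are near the boundary.

**Lemma 4.** Let $\kappa=2$ and let $S$ be regular. For $t\le1/32$, the set $U=\{x:\operatorname{dist}(x,\partial\mathcal W^*)\le t\}$ has volume $|U|\le Ct^{c\gamma^{1-d}}$.

*Proof.* Let $E(y)=\min_{w\in\mathcal B_2}\{\Phi(w)+\|w-y\|^2\}$. Then $E\le D^2$, and $E>0$ outside $\mathcal W^*$. If $D(y)\le1/4$, the minimizing $w$ is within $1/4$ of $y$ and so is interior. Therefore
$$E(y)=\Phi(w)+\tfrac14\|\nabla E(y)\|^2\le(\gamma^2+\tfrac14)\|\nabla E(y)\|^2.$$
With $A=3\gamma$, this gives $\|\nabla\sqrt E\|\ge1/A$ on $\{0<D\le1/4\}$.

Fix $x\in U$. Choose $y_0$ with $0<D(y_0)\le t$ and $\|x-y_0\|\le2t$, and run unit-speed gradient ascent on $E$ from $y_0$. After length $\sigma$ we have $D\ge\sqrt E\ge\sigma/A$. So the curve reaches $\{D=1/4\}$, and each point $y$ on it satisfies the John condition $\|y-y_0\|\le AD(y)$.

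Define
$$I(x)=\int_{\mathcal B_2\setminus\mathcal W^*}\frac{\mathbf 1\{\|x-v\|\le4AD(v)\}}{\|x-v\|\,D(v)^{d-1}}\,dv.$$
For each $b\in[4t,1/8]$, the curve has a point $y$ with $\|y-x\|=b$, and $b/(2A)\le D(y)\le2b$. The points $v$ of the sphere $\|v-x\|=b$ within $D(y)/2$ of $y$ form a cap of area at least $cD(y)^{d-1}$. On this cap $D(v)/D(y)\in[1/2,3/2]$, so the indicator equals one. Integrating over $b$ gives
$$I(x)\ge c\log\frac1{32t}.$$

Let $\mathcal M$ be the Hardy-Littlewood maximal function of $\mathbf 1_U$. Since $d\ge2$, summing over dyadic shells gives
$$\int_{U\cap B(v,T)}\|x-v\|^{-1}dx\le CT^{d-1}\mathcal M(v).$$
We also have $\mathcal M\le1$ and the weak-type bound $|\{\mathcal M>\lambda\}|\le C|U|/\lambda$. By Fubini's theorem,
$$c|U|\log\frac1{32t}\le\int_UI\le CA^{d-1}\int_{\mathcal B_2}\mathcal M\le CA^{d-1}|U|\Big(1+\log\frac{|\mathcal B_2|}{|U|}\Big).$$
Dividing by $|U|$ and rearranging proves the claim. ∎

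*Proof of Theorem 1.* Cover $[-1,1]^d$ by grid cubes of side $r$, ordered so that consecutive cubes are adjacent. The first condition of Lemma 3 is immediate. There are $O(r^{-d})$ cubes, which gives the second condition for $\kappa<2$. For $\kappa=2$, (4) shows that changes occur only at cubes within $Cr$ of $\partial\mathcal W^*$. Lemma 4 bounds their number by $O(r^{-d+c\gamma^{1-d}})$. ∎

The same proof gives $s=m$ whenever $\partial\mathcal W^*$ is known to have covering numbers $O(r^{-m})$.

### 3.1 Lower Bound

**Theorem 2.** Let $\gamma$ be sufficiently large in terms of $d$ and $\kappa$. Let $s=d$ if $1<\kappa<2$, and $s=d-C\gamma^{1-d}$ if $\kappa=2$. Every $\rho$-zCDP algorithm has error $\Omega(\bar n^{-1/(\nu+s/2)})$.

One cannot simply place independent bumps on a flat region, because the top of each bump would violate (1). We first construct a public function whose zero set has many sites at which its boundary can be pushed inward.

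**Definition 2.** Let $0<r<1$, $R=\max\{r,r^\nu\}$ and $\gamma_0\ge2$. An *$(r,M)$-base* consists of points $z_1,\dots,z_M$ and a $1$-Lipschitz, $2$-weakly convex function $G:\mathbb R^d\to[0,\infty)$ with zero set $\mathcal Z\subseteq\mathcal B_1$. With
$$u_j(w)=\frac{\|w-z_j\|^2-R^2}{2R},\qquad\mathcal C_j=\{w\in\mathcal Z:u_j(w)\le2r\},$$
we require the following.

- **(B1)** $\max\{G(w),R^2\}\le(\gamma_0\|\xi\|)^\kappa$ for all $w\in\mathcal B_3\setminus\mathcal Z$ and $\xi\in\partial G(w)$.
- **(B2)** The sets $\mathcal C_j$ are disjoint, and $u_j(\mathcal C_j)=[0,2r]$.
- **(B3)** For each $w\in\mathcal C_j$ there is a unit vector $v$ with $\langle v,\nabla u_j(w)\rangle\ge1$ and $w+tv\in\mathcal Z$ for all small $t>0$.

**Lemma 5.** Let $1<\kappa\le2$ and let $\gamma_0$ be sufficiently large. Along a sequence of scales $r\to0$ with bounded consecutive ratios, there are $(r,M)$-bases with $M=\Omega(r^{-s})$ whose sites are at least $10r$ apart. Here $s=d$ if $\kappa<2$, and $s=d-C\gamma_0^{1-d}$ if $\kappa=2$.

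The construction, in Appendix B.1, is a branching system of descending ridges. A ridge of length $\ell$ needs height about $(\ell/\gamma_0)^\tau$ to satisfy (1). Weak convexity then forces its width to be about $(\ell/\gamma_0)^{\tau/2}$. For $\kappa<2$ the relative widths are summable over scales, so the ridges leave most of the volume untouched. For $\kappa=2$, each scale consumes a fraction of order $\gamma_0^{1-d}$.

Given a base, let a record be either blank, with loss $G/3$, or a vector $\theta\in[0,r]^M$, with loss
$$f(w;\theta)=\tfrac13\Big(G(w)+\max_j\big(\theta_j-u_j(w)\big)_+\Big).$$

**Lemma 6.** Let $\kappa>1$, suppose $k=\lfloor nr^\nu/(4\gamma_0)\rfloor\ge1$, and put $\sigma_i=r(i/k)^{\kappa-1}$. Let $S$ have $k$ non-blank records $\theta_1,\dots,\theta_k$, and put $\theta_j^*=\max_i\theta_{ij}$. Suppose $\theta^*_j-\theta_{ij}\le\sigma_i$ for all $i,j$. Then the losses are $1$-Lipschitz, $S$ is regular for $\gamma=C\gamma_0$, and
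$$\operatorname{dist}(z_j,\mathcal W^*)=\sqrt{R^2+2R\theta_j^*}. \tag{5}$$

The proof is in Appendix B.2.

*Proof of Theorem 2.* Take a base from Lemma 5 with $\gamma_0=c\gamma$. For each $\theta\in\{0,r\}^M$, let all $k$ non-blank records equal $\theta$. By Lemma 6, these $2^M$ datasets are regular. The right side of (5) has derivative at least $1/2$ on $[0,r]$, so their minimizer sets are $r/2$-separated in $d_H$.

The datasets differ in at most $k$ records, so the output distributions have pairwise relative entropy at most $k^2\rho$. If $M$ is large and $k^2\rho\le M/4$, Fano's inequality shows that some dataset has error at least $r/4$ with probability at least $1/2$. These conditions, and $k\ge1$, hold when $r$ is a small multiple of $\bar n^{-1/(\nu+s/2)}$. ∎

## 4 Optimal Algorithm for $\kappa>2$

For $\kappa>2$, testing small cubes is wasteful, since even a flat face meets about $r^{1-d}$ of them. We run Algorithm 1 with much larger regions.

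**Theorem 3.** Let $\kappa>2$ and $s=(d-1)\tau/2$. With suitable inputs, Algorithm 1 is $\rho$-zCDP and has error $\tilde O(\bar n^{-1/(\nu+s/2)})$. If $\gamma\ge C$, every $\rho$-zCDP algorithm has error $\Omega(\bar n^{-1/(\nu+s/2)})$.

The following lemma is proved in Appendix C. Here $\nu<1$, so $t^\nu$ is much larger than $t$.

**Lemma 7.** Let $\kappa>2$, let $S$ be regular, and let $t$ be sufficiently small in terms of $d,\kappa,\gamma$.

- **(a)** If $x\in\mathcal B_{5/4}$ and $D(x)\ge2t$, there is a ball $B(z,g)$ disjoint from $\mathcal W^*$ with $g=c_0t^\nu$ and $\|z-x\|=g-t$.
- **(b)** The set $\partial\mathcal W^*$ can be covered by $\tilde O(t^{1-d})$ balls of radius $t$.

*Proof of Theorem 3.* Put $g=c_0(4r)^\nu$ and $\ell=\frac12\sqrt{gr}=\Theta(r^{\tau/2})$. Cover $\mathcal B_2$ by a rectangular grid of cubes of diameter $g/8$, ordered so that consecutive cubes are adjacent. On the boundary of each cube, choose an $\ell$-net of $O((g/\ell)^{d-1})$ *probes*. Going through the probes cube by cube, list for each probe $y$ the balls $B(y,jr)$ for $j=0,1,\dots,\lfloor g/r\rfloor$.

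Let $x\in\mathcal B_1$ have $D(x)\ge8r$, and take $z$ from Lemma 7(a) with $t=4r$. The segment from $x$ to $z$ meets the boundary of a cube at a point $y_0$ with $\|y_0-x\|\in[g/4,g/2]$. For small $r$ we also have $\|y_0-z\|\ge g/4$. Let $y=y_0+e$ be a probe with $\|e\|\le\ell$. Apply
$$\|a+e\|\le\|a\|+\frac{\langle a,e\rangle}{\|a\|}+\frac{\|e\|^2}{2\|a\|}$$
to $a=y_0-x$ and to $a=y_0-z$. The linear terms cancel, so
$$\|y-x\|+\|y-z\|\le g-4r+4\ell^2/g=g-3r.$$
Since $B(z,g)$ misses $\mathcal W^*$,
$$\min\{D(y),g\}\ge g-\|y-z\|\ge\|y-x\|+3r. \tag{6}$$
The smallest listed ball around $y$ that contains $x$ is therefore at distance at least $2r$ from $\mathcal W^*$. This is the first condition of Lemma 3.

By (3), each probe accounts for at most four changes of value, including the transition to the next probe. By (4), only probes within $Cg$ of $\partial\mathcal W^*$ account for any. Lemma 7(b) bounds the number of these probes by
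$$\tilde O\big(g^{1-d}(g/\ell)^{d-1}\big)=\tilde O(r^{-s}). \tag{7}$$
Lemma 3 now gives the upper bound.

For the lower bound, let $G$ be the distance to the cube $[-a,a]^d$ with $a=1/(4\sqrt d)$. Place sites at height $R=r^\nu$ above its top face, on a grid of spacing $5\sqrt{Rr}$. Each $\mathcal C_j$ has horizontal radius at most $2\sqrt{Rr}$, which gives (B2). Property (B1) holds with $\gamma_0=3$, because $\|\nabla G\|=1$ outside the cube. Property (B3) holds with $v=-e_d$. This is an $(r,M)$-base with $M=\Omega(r^{-s})$, and the proof of Theorem 2 applies. ∎

**Remark.** If $F(\cdot;S)$ is convex, a separating hyperplane gives Lemma 7(a) with $g=1$, for every $\kappa>1$. The construction then uses $O(r^{-(d-1)/2})$ probes in total, so the upper bound holds with $s=(d-1)/2$.

**Corollary 1.** Let $\gamma$ be sufficiently large. The logarithm of the $r$-covering number, in $d_H$, of the family of minimizer sets of regular datasets is $\tilde\Theta(r^{-s})$, with $s$ as in (2).

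*Proof.* The binary sequence $\mathbf 1\{q_i>\alpha/2\}$ determines $\mathcal W^*$ within $O(r)$. It has length $\mathrm{poly}(1/r)$ and $\tilde O(r^{-s})$ changes, which gives the upper bound. The packings in Theorems 2 and 3 give the lower bound. ∎

## 5 Faster Rates from Smoothness or Approximate Privacy

In this section $s$ is as in Theorems 1 and 3 for upper bounds, and as in Theorems 2 and 3 for lower bounds. The lower bounds again assume that $\gamma$ is sufficiently large.

### 5.1 Smooth Losses

The private Spider method of [MUABG23] exploits the low sensitivity of gradient differences along a trajectory. We use the same observation along a tree of cubes.

**Theorem 4.** Let $1<\kappa\le2$, and suppose every $f(\cdot;x)$ is also $1$-smooth on $\mathcal B_2$. The optimal $\rho$-zCDP error is $\tilde\Theta(\bar n^{-1/(\nu+(s/2-1)_+)})$.

*Proof of the upper bound.* Consider the dyadic subcubes of $[-1,1]^d$ that meet $\mathcal B_1$. Intersect each with $\mathcal B_1$, and fix a point $w_Q$ in each resulting cell $Q$. Let $t_j$ be the diameter of a cube of level $j$, and let $J$ be the last level with $t_J\ge r$. Divide the privacy budget equally among the following releases, of which there are at most $J+2$.

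First, release an estimate $\hat\nabla_Q$ of $\nabla F(w_Q;S)$ at the root by the Gaussian mechanism. Call a cell of level $j$ *alive* if it has an estimate and $\|\hat\nabla_Q\|\le2t_j$. For $j=0,\dots,J-1$, apply Lemma 2 with $M=O(2^{js})$ to the differences
$$\nabla F(w_{Q'};S)-\nabla F(w_Q;S),$$
over all children $Q'$ of alive cells $Q$ of level $j$. Each coordinate has sensitivity $2t_j/n$. Add the released difference to $\hat\nabla_Q$ to obtain $\hat\nabla_{Q'}$.

We show by induction on the level that, with probability $1-O(n^{-\kappa})$, all estimates have error at most $r^\nu\le r$. For $\kappa<2$ the sparsity hypothesis of Lemma 2 is trivial. For $\kappa=2$, an alive cell has $\|\nabla F(w_Q;S)\|\le3t_j$, so by Lemma 1 it is within $O(t_j)$ of $\mathcal W^*$. If one of its differences is nonzero, it also contains a non-minimizer. Lemma 4 bounds the number of such cells by $O(2^{js})$. In both cases the accumulated error is
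$$\sum_{j\le J}\tilde O\big(2^{j(s/2-1)}/\bar n\big)=\tilde O\big(r^{-(s/2-1)_+}/\bar n\big).$$
This is at most $r^\nu$ for some $r$ of the claimed order.

Every cell meeting $\mathcal W^*$ stays alive. If $\kappa=2$, return the alive cells of level $J$, which are within $O(r)$ of $\mathcal W^*$.

If $\kappa<2$, also release for each alive cell of level $J$ the value
$$\min_{w\in Q}\|\hat\nabla_Q+\nabla F(w;S)-\nabla F(w_Q;S)\|.$$
These $O(r^{-d})$ values each have sensitivity $O(r/n)$. The Gaussian mechanism releases them with error $\tilde O(r^{1-d/2}/\bar n)\le r^\nu$. Return the cells whose released value is at most $2r^\nu$. Every cell meeting $\mathcal W^*$ is returned. Every returned cell has a point with gradient norm at most $4r^\nu$, so it is within $O(r)$ of $\mathcal W^*$ by Lemma 1. ∎

The lower bound is proved in Appendix D.1.

### 5.2 Approximate Differential Privacy

**Theorem 5.** Fix $\epsilon\in(0,1]$ and let $\delta=n^{-a}$ for a constant $a\ge\kappa$. For every $\kappa>1$, the optimal $(\epsilon,\delta)$-DP error for Lipschitz losses is $\tilde\Theta(n^{-1/(\nu+\min\{1,\nu\}s/2)})$.

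For example, when $d=\kappa=3$ the rate is $n^{-8/7}$, while the optimal zCDP rate is $n^{-4/5}$. As $\kappa\to\infty$, the zCDP exponent tends to $4/(d-1)$ and the approximate DP exponent tends to infinity.

*Proof of the upper bound.* For $\kappa\le2$, convert Theorem 1 to approximate DP.

Let $\kappa>2$ and $m=\lceil(2/\epsilon)\log(2/\delta)\rceil$. Suppose regular datasets $S,S'$ differ in at most $4m+1$ records. The difference of their empirical losses is $O(m/n)$-Lipschitz. So at a minimizer of either loss, the other has a subgradient of norm $O(m/n)$. By Lemma 1, their minimizer sets are within $\eta=\tilde O(n^{-1/\nu})$ in $d_H$.

Take the probes of Theorem 3 at a scale $r\ge\eta$, and let $v_y(S)=\min\{D(y),g\}$. If $v_y(S)>v_y(S')$, then $0<D(y)\le g+\eta$ for the dataset $S$. By (7) and symmetry, the two vectors differ in $\tilde O(r^{-s})$ coordinates. Hence
$$\|v(S)-v(S')\|_2=\tilde O(\eta r^{-s/2}). \tag{8}$$

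For an arbitrary dataset $S$, let $\pi(S)$ be a nearest regular dataset and let $\Delta(S)$ be its Hamming distance from $S$. If $\Delta(S)+\mathrm{Lap}(2/\epsilon)>m$, return $\mathcal B_1$. Otherwise, release an estimate $\hat v$ of $v(\pi(S))$ by the $(\epsilon/2,\delta)$-DP Gaussian mechanism calibrated to (8). Return $\mathcal B_1$ with the open ball of radius $\hat v_y-r$ removed around each probe $y$.

If two neighbors both have $\Delta\ge2m$, each passes the test with probability at most $\delta$. Otherwise, their images under $\pi$ differ in at most $4m+1$ records, and composition applies. So the algorithm is $(\epsilon,\delta)$-DP.

A regular dataset passes with probability at least $1-\delta$. For some $r=\tilde\Theta(n^{-1/(\nu+\nu s/2)})$, we have $\|\hat v-v(S)\|_\infty\le r$ with probability at least $1-n^{-\kappa}$. Then no minimizer is removed, and by (6) every point with $D(x)\ge8r$ is removed. ∎

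The lower bound is proved in Appendix D.2.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 1

The *slope* of a function at a point is its steepest local rate of decrease. For a weakly convex function it equals the least norm of a subgradient. If a continuous function $\psi$ has slope at least $\sigma$ throughout $B(w,t)$, then
$$\min_{B(w,t)}\psi\le\psi(w)-\sigma t. \tag{9}$$
Indeed, for $\sigma'<\sigma$, a minimizer of $\psi+\sigma'\|\cdot-w\|$ on the ball cannot be interior.

By the KL condition, $\psi=\tau\gamma\Phi^{1/\tau}$ has slope at least one outside $\mathcal W^*$. For $w\in\mathcal B_{3/2}$, (9) gives $\psi(w)\ge\min\{D(w),1/2\}\ge D(w)/5$. This is the first claim. The second follows from $\|\xi\|\ge\Phi^{1/\kappa}/\gamma$. For the third, apply (9) to $\Phi$ on $B(w,r)$, where its slope is at least $c_0r^\nu$. ∎

### A.2 Proof of Lemma 2

We may assume $M\le N$. Select $M$ distinct coordinates in turn, using the exponential mechanism with score $|v_i|$ and privacy parameter $\sqrt{\rho/M}$. Release them by the Gaussian mechanism with budget $\rho/2$, and report zero elsewhere. The total budget is $\rho$. If a nonzero coordinate is never selected, then some round selected a zero coordinate while it was available. Its magnitude is therefore at most the error of the exponential mechanism, which is $\tilde O(\Delta\sqrt{M/\rho})$.

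For the second claim, put $v_0=0$, and let $i'$ be $i$ with its lowest nonzero binary digit cleared. Each position belongs to $O(\log N)$ of the intervals $(i',i]$, so the vector $(v_i-v_{i'})_i$ has $O(M\log N)$ nonzero entries. Release this vector, and recover each $v_i$ as a sum of $O(\log N)$ entries. ∎

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 5

Let $A=c\gamma_0$, which we may assume is large, and let $J$ be a large integer.

**The tree.** Start with the depth-zero box $P_0=[-a,a]^d$, where $a=1/(4\sqrt d)$. Halve each box of depth $m$ in coordinate $1+(m\bmod d)$. The sides of a box of depth $m$ are comparable to $\ell_m=2^{-m/d}$.

The *bar* of a box joins the centers of its two halves. It consists of two *arms*, directed away from the center of the box. These bars form the classical H-tree. Add a *trunk* directed from $4e_d$ to $0$. We treat it as a one-armed bar of depth $-1$, associated with $P_0$, and as the parent of the bar of $P_0$. Every bar other than the trunk is perpendicular to its parent.

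For $-1\le m\le J$, put
$$H_m=\big(\ell_m/A+(\ell_J/A)^{2/\tau}\big)^\tau,\qquad\omega_m=\sqrt{H_m},\qquad r=R=\omega_J.$$
Since $\tau\ge2$, we have $\ell_J/A\le r\le C\ell_J/A$. We also have $\omega_m\le\eta_m\ell_m$, where
$$\eta_m=\frac CA\ \ \text{if }\kappa=2,\qquad\eta_m=\frac CA\Big(\ell_m^{\tau/2-1}+\frac{\ell_J}{\ell_m}\Big)\ \ \text{if }\kappa<2.$$
On each arm of depth $m$, let the height $h$ decrease linearly from $H_m$ to $H_{m+1}$. Its rate of decrease $\beta_m$ satisfies
$$cH_m^{1/\kappa}/A\le\beta_m\le CH_m^{1/\kappa}/A. \tag{10}$$

**Pruning.** Let $p_m$ be the largest integer with $\ell_{m+p_m}\ge C_1\eta_m\ell_m$, where $C_1=C_1(d)$ is large. For large $A$ we have $p_m>d+1$. Process the surviving bars in order of depth. For a bar of depth $m$, delete the sub-boxes of its box at depth $m+p_m$ that touch it, together with their descendants. Let $\mathcal T$ consist of the trunk and the surviving bars of depth less than $J$. The sites $z_j$ are the endpoints of the surviving bars of depth $J-1$.

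Let $V_m$ be the surviving fraction of boxes of depth $m$, with $V_m=1$ for $m<0$. The bars of depth $m$ delete at most a fraction $C\eta_m^{d-1}V_m$ of the volume of $P_0$. If $\kappa<2$, then $\sum_mC\eta_m^{d-1}\le1/2$, so $V_{J-1}\ge1/2$.

If $\kappa=2$, then $p_m=p\le C\log A$ is constant, and
$$V_m\ge V_{m-1}-\zeta V_{m-p},\qquad\zeta=CA^{1-d}.$$
For large $A$ we have $(1-2\zeta)^p\ge1/2$, so induction gives $V_m\ge(1-2\zeta)V_{m-1}$. In both cases $M=2^JV_{J-1}=\Omega(r^{-s})$.

**Separation.** We claim that distinct bars of $\mathcal T$ with depths $m\le m'$ are at least $10\omega_m$ apart, unless they are parent and child.

The bar of a box of depth $m$ is at distance at least $c\ell_m$ from the boundary of that box. This proves the claim when the two boxes are not nested.

Now suppose the boxes are nested and $m'\ge m+2$. The older bar lies in the hyperplane that halves its child boxes, so it avoids the interior of the younger box. The distance is therefore at least $c\ell_{m'}$, which suffices when $m'\le m+p_m$.

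If $m'>m+p_m$, the younger bar lies in a box of depth $m+p_m$ that does not touch the older bar. Within $P_0$, the older bar is a union of edges of the grid at that depth. The distance is thus at least $c\ell_{m+p_m}\ge10\omega_m$. This proves the claim.

The two ends of a bar of depth $J-1$ are at least $c\ell_J\ge10r$ apart. Hence all sites are $10r$-separated.

**The function.** Define
$$G(w)=\max\Big\{0,\ \|w\|-1,\ \max_{p\in\mathcal T}\big(h(p)-\|w-p\|^2\big)\Big\}.$$
This function is $2$-weakly convex and its zero set lies in $\mathcal B_1$. Its subdifferential is the convex hull of the gradients of the active terms. An active point $p$ on a bar of depth $m$ has $\|w-p\|\le\omega_m$. In particular, $G$ is $1$-Lipschitz.

**Property (B1).** Let $w\in\mathcal B_3$ with $G(w)>0$. If no point of $\mathcal T$ is active, then $\|\xi\|=1$ and $G(w)\le2$, so (B1) holds.

Otherwise, assign each active point to the unique arm that contains it and does not start at it. Choose an active point $p$ whose arm has the greatest depth $m$, and let $e$ be the direction of this arm. Moving $p$ backward along the arm cannot increase $h(p)-\|w-p\|^2$. Hence
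$$2\langle w-p,e\rangle\ge\beta_m.$$
By strict concavity, $p$ is the only active point on its arm. By separation, every other active point $p'$ is on the opposite arm or on the parent bar. In either case $\langle p'-p,e\rangle\le0$. So every active gradient $2(p'-w)$, including that of $p$, has inner product at most $-\beta_m$ with $e$.

If $\|w\|-1$ is also active, then $p$ is on the trunk and $e=-e_d$. In that case $\langle w/\|w\|,e\rangle\le-1/2\le-\beta_m$ as well.

Thus $\|\xi\|\ge\beta_m$ for every $\xi\in\partial G(w)$. Since $\max\{G(w),R^2\}\le H_m$, (10) gives (B1).

**Properties (B2) and (B3).** We have $\mathcal C_j\subseteq B(z_j,\sqrt5r)$, so these sets are disjoint. On $B(z_j,3r)$, only the arm ending at $z_j$ can contribute a positive term to $G$. This follows from separation, together with the fact that the parent bar and the opposite arm are at distance at least $c\ell_J$ from $z_j$.

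Since $h(z_j)=r^2$, we have $u_j\ge0$ on $\mathcal Z$. Let $e$ be the direction of the arm. By (10), $\beta_{J-1}\le r$, so $(t+x)^2\ge r^2+\beta_{J-1}x$ for all $t\ge r$ and $x\ge0$. Hence $z_j+te\in\mathcal Z$ for $r\le t\le3r$, which proves (B2).

For $w\in\mathcal C_j$, let $p$ be its projection onto the arm, and put $v=(w-p)/\|w-p\|$. Moving along $v$ increases the distance to every point of the arm, so a short move stays in $\mathcal Z$. Moreover $\langle v,w-z_j\rangle\ge\|w-p\|\ge r$. This proves (B3). ∎

### B.2 Proof of Lemma 6

Where $\theta_j-u_j>0$, we have $\|\nabla u_j\|\le\sqrt3$. So $\max_j(\theta_j-u_j)_+$ is $\sqrt3$-Lipschitz, $(1/R)$-weakly convex, and at most $3R/2$. In particular the losses are $1$-Lipschitz.

Write $3F=G+b$. Since $r^\nu\le R$, the function $b$ is $1$-weakly convex, $r^\nu/(2\gamma_0)$-Lipschitz, and at most $R^2$. Thus $F$ is $1$-weakly convex. Its minimum is zero, attained on
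$$\mathcal W^*=\{w\in\mathcal Z:u_j(w)\ge\theta_j^*\text{ for all }j\}.$$
Equation (5) follows from (B2). It remains to check the KL condition for $G+b$, since division by three changes $\gamma$ by a constant factor.

Suppose $w\notin\mathcal Z$. By (B1), every $\xi_G\in\partial G(w)$ satisfies $\gamma_0\|\xi_G\|\ge R^{2/\kappa}\ge r^\nu$. So every subgradient $\xi=\xi_G+\xi_b$ has $\|\xi\|\ge\|\xi_G\|/2$. Using (B1) again gives $G(w)+b(w)\le2(2\gamma_0\|\xi\|)^\kappa$.

Now suppose $w\in\mathcal Z$ and $b(w)>0$. Then $w$ lies in a unique $\mathcal C_j$. Let $t=\theta_j^*-u_j(w)$, and let $N\ge1$ count the records with $\theta_{ij}>u_j(w)$. Along the direction in (B3), $G+b$ decreases at rate at least $N/n$. So every subgradient has $\|\xi\|\ge N/n$.

Every record with $\sigma_i<t$ is counted by $N$. Hence $t\le\sigma_{N+1}$ if $N<k$, while $t\le r=\sigma_k$ if $N=k$. In both cases,
$$t\le r(2N/k)^{\kappa-1}\le(16\gamma_0N/n)^{\kappa-1}.$$
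Therefore $b(w)\le Nt/n\le(16\gamma_0\|\xi\|)^\kappa$. ∎

## C Missing Proofs from Section 4

*Proof of Lemma 7(a).* Let $w$ minimize $F$ on $B(x,t)$. There is $\xi\in\partial F(w;S)$ such that $-\xi$ is in the normal cone of the ball at $w$. By Lemma 1, $\|\xi\|\ge g>0$. So $w$ is on the sphere, and $\xi=\|\xi\|u$ with $u=(x-w)/t$.

Put $z=w+gu$. Every $v\in B(z,g)$ satisfies $\|v-w\|^2\le2g\langle u,v-w\rangle$. If also $v\in\mathcal B_2$, weak convexity gives
$$\Phi(v)\ge\Phi(w)+(\|\xi\|-g)\langle u,v-w\rangle\ge\Phi(w)>0.\qquad∎$$

*Proof of Lemma 7(b).* We first show that, for small $T$, every $p\in\partial\mathcal W^*$ is within $3T$ of a point where $D\ge T$. Put $T_0=T$ and $T_{i+1}=2(T_i/c_0)^{1/\nu}$. Since $\nu<1$, we have $T_{i+1}\le T_i/2$. Choose $x\notin\mathcal W^*$ within $T$ of $p$, so that $D(x)\ge T_i$ for some $i$. By part (a), a point with $D\ge T_{j+1}$ is within $T_j$ of a point with $D\ge T_j$. Iterating reaches $D\ge T$ after a total distance of at most $2T$.

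Let $N(t)$ be the covering number of $\partial\mathcal W^*$ at radius $t$. Take a ball $B$ of radius $t$, and let $H$ be the convex hull of $\mathcal W^*\cap B$. Weak convexity and Jensen's inequality give $\Phi\le t^2/2$ on $H$. By Lemma 1, $D<t'$ on $H$, where $t'=(t^2/c_0)^{1/\tau}$.

By the first paragraph, each point of $\partial\mathcal W^*\cap B$ is within $3t'$ of a point outside $H$, and hence within $3t'$ of $\partial H$. The boundary of a convex subset of $B$ can be covered by $C(t/t')^{d-1}$ balls of radius $t'$. Thus
$$N(t')\le C(t/t')^{d-1}N(t).$$
Since $2/\tau>1$, any small scale $t$ is reached from a constant scale in $O(\log\log(1/t))$ such steps. The accumulated constants contribute a factor $\log^{O(1)}(1/t)$. ∎

## D Missing Proofs from Section 5

### D.1 Lower Bound in Theorem 4

If $s<2$, the claimed bound is $\Omega(1/\bar n)$ and $\kappa=2$. Take $f(w;x)=\frac16\|w-x\|^2$ with $x\in\{0,e_1\}$, and change $\lceil1/\sqrt\rho\rceil$ records from $0$ to $e_1$. The minimizer moves by at least $1/\bar n$, while the outputs have relative entropy at most four. The two-point method gives the bound.

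Now let $s\ge2$, and take a base from Lemma 5, so that $R=r$. Define
$$E(w)=\min_{w'}\{G(w')+2\|w-w'\|^2\},\qquad b_j=\lambda(r-u_j)_+^\tau,\qquad\lambda=c/\gamma_0.$$
The functions $b_j$ have disjoint supports $B(z_j,\sqrt3r)$ and are $Cr^{\nu-1}$-smooth. For small $c$, they satisfy $b_j\le r^2$ and $\|\nabla b_j\|\le r^\nu/(2\gamma_0)$. For $I\subseteq[M]$, put $F_I=E+\sum_{j\in I}b_j$. The zero sets of these functions are the minimizer sets used in Theorem 2.

We check the KL condition at $w\in\mathcal B_2$. Let $w'$ attain the minimum defining $E(w)$, and let $\xi=\nabla E(w)=4(w-w')\in\partial G(w')$. Since $\|\xi\|\le1$, we have $w'\in\mathcal B_3$. As $\kappa\le2$, (B1) gives
$$E(w)=G(w')+\|\xi\|^2/8\le2(\gamma_0\|\xi\|)^\kappa.$$
This suffices unless $w$ is in the support of some $b_j$ with $j\in I$, so assume that it is.

If $\gamma_0\|\xi\|\ge r^{2/\kappa}$, then $\|\nabla b_j\|\le\|\xi\|/2$ and $b_j\le(\gamma_0\|\xi\|)^\kappa$, which again suffices.

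Otherwise, (B1) forces $w'\in\mathcal Z$, and $\|w-w'\|\le r/8$. So $w'\in\mathcal C_j$. The direction $v$ given by (B3) at $w'$ satisfies $\langle\xi,v\rangle\le0$ and $\langle\nabla u_j(w),v\rangle\ge1/2$. Therefore
$$\|\nabla F_I(w)\|\ge\tfrac12\lambda\tau(r-u_j(w))^\nu\ge\tfrac14\|\nabla b_j(w)\|.$$
It follows that $\|\xi\|\le5\|\nabla F_I\|$ and $b_j\le\lambda^{1-\kappa}(2\|\nabla F_I\|)^\kappa$. In all cases, $F_I\le(C\gamma_0\|\nabla F_I\|)^\kappa$.

Let $k=\lceil nr^{\nu-1}\rceil\le n$. Realize $F_I$ by $k$ records with loss $E+\frac nk\sum_{j\in I}b_j$ and $n-k$ records with loss $E$. After division by a constant, every loss is $1$-Lipschitz and $1$-smooth, and the datasets are regular for $\gamma_0=c\gamma$. The argument of Theorem 2 gives error $\Omega(r)$ whenever $k^2\rho\le M/4$. This holds when $r$ is a small multiple of $\bar n^{-1/(\nu-1+s/2)}$. ∎

### D.2 Lower Bound in Theorem 5

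Use the losses of Lemma 6, with the base from Lemma 5 if $\kappa\le2$ and the base from Theorem 3 otherwise. Let $\zeta_{ij}$ be independent with density $2\sin^2(\pi x)$ on $[0,1]$. This density is $C^1$ on $\mathbb R$ and has finite Fisher information. Set
$$\mu_j=\tfrac r2(1+\zeta_{0j}),\qquad\theta_{ij}=\mu_j-\tfrac12\sigma_i\zeta_{ij}\quad(1\le i\le k).$$
Every resulting dataset satisfies the hypotheses of Lemma 6, and $|\theta^*_j-\mu_j|\le\sigma_1=rk^{1-\kappa}$.

Given an output $\hat{\mathcal W}$, compute $\operatorname{dist}(z_j,\hat{\mathcal W})$, clip it to the range of (5), and invert (5). This yields $\hat\mu_j\in[0,r]$ with
$$|\hat\mu_j-\mu_j|\le2d_H(\hat{\mathcal W},\mathcal W^*)+\sigma_1.$$
Suppose that $k$ is large and that the algorithm has error at most a sufficiently small multiple of $r$. Since $|\hat\mu_j-\mu_j|\le r$, the ratio $\mathbb E(\hat\mu_j-\mu_j)^2/r^2$ is then as small as we wish.

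Let $Z_{ij}$ be the derivative in $\mu_j$ of the log-density of $\theta_{ij}$. Given $\mu$, these variables are independent and centered, with variances at most $C/\sigma_i^2$. Let $p$ be the density of $\mu_j$. Differentiating under the integral and integrating by parts gives
$$\sum_i\mathbb E[\hat\mu_jZ_{ij}]=\mathbb E\big[\partial_{\mu_j}\mathbb E[\hat\mu_j\mid\mu]\big]=1-\mathbb E\Big[(\hat\mu_j-\mu_j)\frac{p'(\mu_j)}{p(\mu_j)}\Big]\ge\frac12.$$
The last step uses Cauchy-Schwarz and $\mathbb E(p'/p)^2\le C/r^2$. With $T_i=\sum_j\hat\mu_jZ_{ij}$, we obtain $\sum_i\mathbb ET_i\ge M/2$.

Define $T_i'$ with the same $Z_{ij}$, but run the algorithm after replacing record $i$ by an independent copy given $\mu$. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le Cr\sqrt M/\sigma_i$. Given $\mu$ and both datasets, $|T_i|$ and $|T_i'|$ are at most $r\sum_j|Z_{ij}|$. Applying the privacy inequality to their positive and negative parts gives
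$$\mathbb ET_i\le(e^\epsilon-1)\mathbb E|T_i'|+2\delta r\sum_j\mathbb E|Z_{ij}|\le C(\sqrt M+\delta M)\frac r{\sigma_i}.$$
Summing over $i$,
$$\frac M2\le C(\sqrt M+\delta M)\Sigma,\qquad\Sigma=\sum_{i\le k}(k/i)^{\kappa-1}\le Ck^{1/\min\{1,\nu\}}\log(2k).$$
Since $k\le n$ and $\delta\le n^{-\kappa}$, we have $\delta\Sigma\to0$. Hence $\sqrt M\le C\Sigma$.

Recall that $M=\Omega(r^{-s})$ and $k=\Theta(nr^\nu)$. Choose $r$ of order $n^{-1/(\nu+\min\{1,\nu\}s/2)}$, divided by a sufficiently large power of $\log n$. Then $k\to\infty$ and $\sqrt M>C\Sigma$, a contradiction. The error is therefore $\Omega(r)$. ∎
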